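# Sharp limits on the Kreĭn–Nudelman acceleration of Lanczos quadrature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximation of a scalar transfer function $B^T(A+sI)^{-1}B$, $A\ge0$, by $m$ Lanczos steps followed by an absorbing termination. Druskin and Zimmerling introduced the Kreĭn–Nudelman termination $\varphi+\phi\sqrt s$ for this purpose, and suggested that its advantage over Gauß quadrature can grow exponentially in $m$. We determine how fast it can grow. We consider the $L^1$ error of the spectral measure, and the largest ratio of the two quadrature errors over four or more fixed shifts with $\operatorname{Re}s\ge0$. Among measures that are determined by their moments and have an absolutely continuous part, a nonincreasing rate $\eta_m$ is attainable for either quantity if and only if $\sum_m\sqrt{\eta_m/m}=\infty$. The lower bound holds for every such measure and every choice of parameters. For bounded $A$ neither quantity tends to zero. For passive rational terminations of order $r$ in $\sqrt s$, and an infinite compact set of shifts, the best algebraic exponent lies between $r+1$ and $2r+2$.

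## 1 Introduction

### 1.1 Problem statement

Let $A\ge0$ be a symmetric matrix or a self-adjoint operator, and let $B$ be a unit vector in the domain of all powers of $A$. The single-input single-output (SISO) transfer function is

$$
\mathcal F(s)=B^T(A+sI)^{-1}B=\int_0^\infty\frac{d\mu(x)}{x+s}.
$$

We write $\rho$ for the density of the absolutely continuous part of $\mu$. We call $\mu$ *admissible* if $\rho\not\equiv0$ and $\mu$ is *determinate*, that is, no other measure on $\mathbb R$ has the same moments. Determinacy means that the Lanczos coefficients identify $\mathcal F$. It is automatic for bounded $A$. Arithmetic is exact throughout.

After $m$ Lanczos steps, the Gauß quadrature $\mathcal F_m$ is the transfer function of a Stieltjes string with a fixed end. Druskin and Zimmerling [1], following Kreĭn and Nudelman [2], replace this end by a damper $\varphi_m+\phi_m\sqrt s$. The resulting approximation $\hat{\mathcal F}_m$ has a continuous spectral measure $\hat\mu_m$, with density $\hat\rho_m$. We measure its quality by

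$$
\varepsilon_m=\|\mu-\hat\mu_m\|,\qquad
g_m=\max_{s\in S}\frac{|\mathcal F(s)-\hat{\mathcal F}_m(s)|}{|\mathcal F(s)-\mathcal F_m(s)|}.
$$

The norm is total variation. The set $S\subset\{\operatorname{Re}s\ge0\}\setminus\{0\}$ is fixed and compact, with at least four points.

Proposition 2 of [1] estimates the error by a polynomial approximation error times a spectral factor, which lies between $\varepsilon_m/2$ and $\varepsilon_m$. By analogy with Hermite–Padé approximation, it is argued there that this factor decays exponentially if the densities keep a common domain of analyticity. This is contrasted with the constant gain from averaging Gauß and Gauß–Radau rules [3]. The sequel [4] develops the parameter selection further and reports that the poles of the approximants drift toward the cut.

Replacing the tail of a continued fraction is a classical way to accelerate it [5, 6, 7]. For growing Lanczos coefficients, Pinna, Lunt and von Keyserlingk [8] found algebraic or logarithmic rates for particular terminations. These analyses assume asymptotics for the coefficients. We know of no earlier lower bound covering all admissible measures and all parameter choices.

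We prove the following.

- Over admissible measures, a nonincreasing rate $\eta_m$ is attainable for $\varepsilon_m$ or $g_m$ exactly when $\sum\sqrt{\eta_m/m}=\infty$. Thus $1/(m\log^2m)$ is attained, by an analytic density, while $1/(m\log^{2+\delta}m)$ is impossible for every $\delta>0$.
- If $1\le\|A\|<\infty$ and $\rho$ is positive on a prescribed set of positive measure, the best sustainable value of $g_m$ has order $\|A\|^{-1/2}$. A bound of order $\|A\|^{-3/2}$ holds without any spectral assumption, also for finite matrices.
- For admissible measures and passive rational terminations of order $r$, we always have $\sum\varepsilon_m^{1/(2r+2)}=\infty$. The same holds for $g_m$ when $S$ is infinite. An example attains $m^{-r-1}$.

These bounds are consistent with the error reductions observed in [1, 4]. They limit how those reductions can grow with $m$.

Section 2 expresses both errors through the tails of the string. Section 3 treats the Kreĭn–Nudelman termination and Section 4 treats higher orders. Section 5 constructs the examples. Two compactness arguments are deferred to the appendices.

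### 1.2 Notation

We write $\mathbb H$ for the upper half-plane and $k=\sqrt s$ for the principal root. *On the cut* means $s=-x+i0$ and $k=i\omega$, where $\omega=\sqrt x>0$. There $\operatorname{Im}\mathcal F=-\pi\rho$ almost everywhere.

Let $\mathcal B$ be the cone of complete Bernstein functions [9]. They are analytic off $(-\infty,0]$, nonnegative on $(0,\infty)$, and have nonnegative imaginary part in $\mathbb H$. Their arguments lie between $0$ and $\arg s$. The set $\mathcal B\cup\{\infty\}$ is compact under locally uniform convergence.

The hyperbolic distance in the upper or lower half-plane satisfies

$$
\sinh^2\frac{\operatorname{dist}(z,w)}2=\frac{|z-w|^2}{4\operatorname{Im}z\operatorname{Im}w},\qquad
\Big|\log\frac{\operatorname{Im}z}{\operatorname{Im}w}\Big|\le\operatorname{dist}(z,w).
$$

For admissible $\mu$ we fix a bounded set $E$ of positive measure on which $\rho\ge\rho_0>0$. The sequence $(\xi_m)$ stands for either $(\varepsilon_m)$ or $(g_m)$. The constants $C,c>0$ never depend on the step number.

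## 2 Gauß quadrature, Stieltjes strings and their tails

The Lanczos recursion defines positive Stieltjes parameters $\gamma_m,\hat\gamma_m$ with $\hat\gamma_1=1$ [1, 3]. Its diagonal coefficients are $\alpha_m=(\gamma_{m-1}^{-1}+\gamma_m^{-1})/\hat\gamma_m$, with $\gamma_0^{-1}=0$. Hence

$$
\gamma_m\hat\gamma_m\ge1/\alpha_m\ge1/\|A\|. \tag{1}
$$

Define

$$
M_m(Z)=\hat\gamma_ms+\frac{Z}{1+\gamma_mZ},\qquad
\Phi_m(Z)=\frac1{M_1\circ\dots\circ M_m(Z)}.
$$

Then $\mathcal F_m=\Phi_m(\infty)$. The exact *tails* $Y_m$ are defined by $\mathcal F=\Phi_m(Y_m)$. We use three classical facts [10, 11].

1. As long as the recursion continues, $Y_m$ is a nonconstant element of $\mathcal B$.
2. For $Z\in\mathcal B$, the function $\Phi_m(Z)$ is the transfer function of a probability measure that shares the moments of $\mu$ through order $2m-2$.
3. If $\mu$ is determinate and $s\in\mathbb H$, the Weyl discs $\Phi_m(\overline{\mathbb H})$ shrink to $\mathcal F(s)$. The measures in fact 2 then converge weakly to $\mu$. The condition $\sum\hat\gamma_m=\infty$ implies determinacy, since $\hat\gamma_{m+1}$ is the square of the $m$th orthonormal polynomial at zero.

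A *termination* is a choice of $\hat Y_m\in\mathcal B$, and it gives $\hat{\mathcal F}_m=\Phi_m(\hat Y_m)$. To compare steps $j\le n$, put

$$
Z_{j,n}=M_{j+1}\circ\dots\circ M_n(\hat Y_n)\in\mathcal B,
$$

so that $Z_{j,j}=\hat Y_j$ and $\Phi_j(Z_{j,n})=\hat{\mathcal F}_n$.

Starting from $V_0=0$ and $d_0=1$, let

$$
U_m=\hat\gamma_ms+V_{m-1},\qquad V_m=\frac{U_m}{1+\gamma_mU_m},\qquad d_m=(1+\gamma_mU_m)d_{m-1}.
$$

Then $U_m,V_m\in\mathcal B$, and

$$
V_{m-1}+M_m(Z)=\frac{(1+\gamma_mU_m)(V_m+Z)}{1+\gamma_mZ}.
$$

Induction gives

$$
\Phi_m(Z)=\mathcal F_m+\frac1{d_m^2(V_m+Z)},\qquad
\frac{\mathcal F-\Phi_m(Z)}{\mathcal F-\mathcal F_m}=\frac{Z-Y_m}{Z+V_m}. \tag{2}
$$

It also gives $\mathcal F-\mathcal F_{m-1}=(1+\gamma_mU_m)(1+\gamma_mY_m)(\mathcal F-\mathcal F_m)$. On $S$ the first two factors have real part at least one, so $|\mathcal F-\mathcal F_m|$ is nonincreasing in $m$. Therefore $|Z_{j,n}-Y_j|\le g_n|Z_{j,n}+V_j|$, and

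$$
|Z_{j,n}-Y_j|\le2g_n|Y_j+V_j|\quad\text{on }S,\qquad\text{if } j\le n\text{ and } g_n\le\tfrac12. \tag{3}
$$

Normalize the tails by $\lambda_m=Y_m'(1)$ and $y_m=(Y_m-Y_m(1))/\lambda_m$. By the integral representation of $\mathcal B$, each $y_m$ lies in the compact family $\mathcal Y$ of functions

$$
y(s)=\int_0^1\frac{s-1}{1+t(s-1)}\,d\nu(t),\qquad \nu\text{ a probability measure}. \tag{4}
$$

**Lemma 1.** *Let $\mu$ be admissible. There is $C=C(S,E)$ such that $|Y_m+V_m|\le C\lambda_m$ on $S$ for all sufficiently large $m$. No limit point of $(y_m)$ is real almost everywhere on the cut.*

The proof, in Appendix A, adapts the reflectionless limit argument of Breimesser and Pearson [12] and Remling [13].

**Lemma 2.** *Let $\mu$ be admissible and $j<n$. If $\eta=\max(\varepsilon_j,\varepsilon_n)\le c$, then $\operatorname{dist}(\hat Y_j,Z_{j,n})\le C\eta$ on the cut, for $x$ in a subset of $E$ of measure at least $|E|/2$. The constants depend only on $E$ and $\rho_0$.*

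*Proof.* Kolmogorov's weak-type inequality [14] states that the boundary values of the Cauchy transform of a signed measure $\nu$ exceed $t$ in modulus on a set of measure at most $C\|\nu\|/t$. Hence $\hat{\mathcal F}_j$ and $\hat{\mathcal F}_n$ are both within $C\eta$ of $\mathcal F$ on half of $E$. Since $|\operatorname{Im}\mathcal F|\ge\pi\rho_0$ there, their hyperbolic distance is at most $C\eta$. On the cut, $\Phi_j$ is a real Möbius map and preserves this distance. ∎

## 3 Limits of the Kreĭn–Nudelman extension

### 3.1 Attainable rates

In this section $\hat Y_m=\varphi_m+\phi_mk$, with $\varphi_m\ge0$ and $\phi_m>0$. The parameters may be chosen with full knowledge of $\mu$.

**Proposition 1.** *Let $(\eta_m)$ be positive and nonincreasing.*

*(a) If $\varepsilon_m=O(\eta_m)$ or $g_m=O(\eta_m)$ for some admissible $\mu$ and some parameters, then*

$$
\sum_m\sqrt{\eta_m/m}=\infty. \tag{5}
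$$

*(b) If (5) holds, there is an admissible $\mu$ for which $\phi_m=1$, $\varphi_m=0$ give $\varepsilon_m+g_m=O(\eta_m)$ for every $S$. It has the form $d\mu=dx/(\pi\sqrt x\,W(x))$, with $W$ entire and positive on $[0,\infty)$.*

The next bound is stated in terms of the computed Lanczos coefficients.

**Proposition 2.** *Let $\mu$ be admissible. For all sufficiently large $m$, all $N\ge1$ and all parameters,*

$$
\max_{m\le j\le m+N}\xi_j\ge c\,\min\Big\{\frac1N,\ \sum_{j=m+1}^{m+N}\frac1{\alpha_j}\Big\}.
$$

*The constant depends only on $(S,E)$ if $\xi=g$, and only on $(E,\rho_0)$ if $\xi=\varepsilon$. In particular, $\limsup\xi_m\ge c\|A\|^{-1/2}$ when $1\le\|A\|<\infty$.*

Section 5.2 shows that the last order is attained for $g_m$. Without a continuous spectrum we have the following.

**Proposition 3.** *Let $1\le\|A\|<\infty$ and $m\ge2$, and let $\mu$ have more than $m$ points of support. For all parameters,*

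$$
\max(g_{m-1},g_m)\ge c(S)\,\|A\|^{-3/2}.
$$

So if $A$ is bounded and the recursion is infinite, the Kreĭn–Nudelman error can be $o(|\mathcal F-\mathcal F_m|)$ at no more than three nonzero shifts with $\operatorname{Re}s\ge0$.

In contrast, decay does occur whenever the density fills the half-line, with a parameter given in closed form.

**Proposition 4.** *Let $\mu$ be determinate, with $\rho>0$ almost everywhere on $(0,\infty)$. Take $\varphi_m=0$ and $\phi_m=V_m(1)$. Then $g_m\to0$. If $\mu$ is absolutely continuous, then also $\varepsilon_m\to0$.*

This is a statement of Rakhmanov type, related to the half-line asymptotics of López Lagomasino [15] and Bello-Hernández [16]. We prove it in Appendix B.

### 3.2 Accumulation of reflections

Use the coordinate $z=(Z-\varphi_j)/\phi_j$ at level $j$, so that every termination becomes $z=k$. The map $M_j$ becomes

$$
\Psi_j(z)=a_j+b_jk^2+\frac{c_jz}{1+h_jz},
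$$

where $a_j$ is real and

$$
b_j=\frac{\hat\gamma_j}{\phi_{j-1}},\qquad
h_j=\frac{\gamma_j\phi_j}{1+\gamma_j\varphi_j},\qquad
c_j=\frac{\phi_j}{\phi_{j-1}(1+\gamma_j\varphi_j)^2}.
$$

By (1),

$$
b_jh_j/c_j=\gamma_j\hat\gamma_j(1+\gamma_j\varphi_j)\ge1/\alpha_j. \tag{6}
$$

The mismatch between steps $j$ and $n$ is

$$
e_{j,n}(k)=\frac{Z_{j,n}-\hat Y_j}{\phi_j}=\Psi_{j+1}\circ\dots\circ\Psi_n(k)-k.
$$

For a single step,

$$
(1+h_jk)\,e_{j-1,j}=a_j+(a_jh_j+c_j-1)k+(b_j-h_j)k^2+b_jh_jk^3. \tag{7}
$$

The first three coefficients can vanish, but the cubic one is always positive. The next lemma shows that the cubic terms of different steps add up.

**Lemma 3.** *For every $K\ge1$ there are $\eta_*,C>0$ with the following property. Let $N\ge1$ and $0<N\eta\le\eta_*$. Suppose that for each pair $m\le j<n\le m+N$, the bound $|e_{j,n}|\le\eta$ holds at four points of $\{|k|\le K\}$ that are mutually at least $1/K$ apart. Then*

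$$
\sum_{j=m+1}^{m+N}h_j^2\le C\eta,\qquad
|a_j|+|b_j-h_j|+|c_j-1|\le C\eta\quad(m<j\le m+N).
$$

*Proof.* By Lagrange interpolation, the coefficients in (7) are at most $C\eta(1+h_j)$ in modulus. Hence

$$
h_j^2=b_jh_j-(b_j-h_j)h_j\le C\eta(1+h_j)^2.
$$

For small $\eta_*$ this gives $h_j^2\le C\eta$, and the second assertion follows.

On the disc $|k|\le K$ we now have $e_{j-1,j}=\pi_j+O(\eta h_j)$, where

$$
\pi_j=a_j+(c_j-1)k+(b_j-c_jh_j)k^2+c_jh_j^2k^3.
$$

Fix $n=m+N$. The identity

$$
e_{j-1,n}=e_{j-1,j}+\frac{c_j\,e_{j,n}}{(1+h_jk)(1+h_jk+h_je_{j,n})}
$$

shows that, on the disc and wherever $|e_{j,n}|\le1$,

$$
|e_{j-1,n}-e_{j,n}-\pi_j|\le C(\eta+h_j)(\eta+|e_{j,n}|). \tag{8}
$$

We prove by downward induction on $j$ that

$$
\sup_{|k|\le K}|e_{j,n}|\le C_1\eta,\qquad \sum_{i=j+1}^nh_i^2\le C_1\eta. \tag{9}
$$

This is trivial for $j=n$. Suppose it holds for all indices greater than $j$. The bound $h_{j+1}^2\le C\eta$ and the Cauchy–Schwarz inequality give

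$$
\sum_{i=j+1}^n(\eta+h_i)\le\eta_*+\sqrt{(C_1+C)\eta_*}.
$$

If $\eta_*$ is small in terms of $C_1$ and $K$, summing (8) yields

$$
\Big|e_{j,n}-\sum_{i=j+1}^n\pi_i\Big|\le\eta\qquad(|k|\le K).
$$

The cubic $\sum\pi_i$ is thus at most $2\eta$ in modulus at four separated points. Its coefficients are at most $C'\eta$, where $C'$ depends only on $K$. Its leading coefficient is $\sum c_ih_i^2\ge\frac12\sum h_i^2$. Both inequalities in (9) follow, provided that we choose $C_1$ first, in terms of $K$, and $\eta_*$ afterwards. ∎

### 3.3 Proofs of the lower bounds

We first verify the four-point hypothesis of Lemma 3. Let $\mu$ be admissible, let $j<n$ be large, and let $\delta=\max(\xi_j,\xi_n)$ be small. We claim that $|e_{j,n}|\le C\delta$ at four bounded, uniformly separated points.

For $\xi=\varepsilon$, Lemma 2 gives $\operatorname{dist}(i\omega,i\omega+e_{j,n})\le C\delta$ on half of $E$. Such a set contains four uniformly separated points.

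For $\xi=g$, inequality (3) and Lemma 1 place both $\hat Y_j$ and $Z_{j,n}$ within $C\delta\lambda_j$ of $Y_j$ on $S$, and by symmetry on its complex conjugate. Choose two distinct points $s,s'$ of these sets, either both real or conjugate to each other. By (4),

$$
\frac{y_j(s)-y_j(s')}{s-s'}=\int_0^1\frac{d\nu(t)}{(1+t(s-1))(1+t(s'-1))}\ge c.
$$

Consequently $\phi_j|\sqrt s-\sqrt{s'}|\ge(c-C\delta)\lambda_j$. Thus $\lambda_j\le C\phi_j$, and $|e_{j,n}|\le C\delta$ for all $s\in S$. This proves the claim.

*Proof of Proposition 1(a).* Suppose that the series (5) converges. By Cauchy condensation, $\sum_l(2^l\eta_{2^l})^{1/2}<\infty$. In particular $2^l\eta_{2^l}\to0$, so for large $l$ Lemma 3 applies with $m=N=2^l$ and $\eta=C\eta_{2^l}$. With the Cauchy–Schwarz inequality it gives

$$
\sum_{2^l<j\le2^{l+1}}\big(h_j+|a_j|+b_j+|c_j-1|\big)\le C(2^l\eta_{2^l})^{1/2}.
$$

Fix $s\in\mathbb H$. The matrices

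$$
\begin{pmatrix}c_j+h_j(a_j+b_js)&a_j+b_js\\ h_j&1\end{pmatrix}
$$

represent the maps $\Psi_j$. They are nonsingular and differ from the identity by a summable sequence. Hence $\Psi_2\circ\dots\circ\Psi_n$ converges to a nonsingular Möbius map, and its images of $\overline{\mathbb H}$ do not shrink to a point. Up to one fixed Möbius map, these images are the Weyl discs. This contradicts determinacy. ∎

*Proof of Proposition 2.* Let $\eta$ be $C$ times the maximum in the statement, with $C$ from the claim above. It is positive, since (7) does not vanish at four points. If $N\eta$ exceeds a small constant, we are done. Otherwise (6) and Lemma 3 give

$$
\sum_{j=m+1}^{m+N}\frac1{\alpha_j}\le C\sum_{j=m+1}^{m+N}(h_j^2+\eta^2)\le C\eta.
$$

For bounded $A$, take $N=\lceil\|A\|^{1/2}\rceil$. ∎

*Proof of Proposition 3.* Let $q_m$ be the $m$th Lanczos vector. Eliminating the string on both sides of its $m$th mass gives

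$$
\frac{\hat\gamma_m}{V_{m-1}+Y_{m-1}}=q_m^T(A+sI)^{-1}q_m.
$$

For $s\in S$, the right side is an average of numbers in one quadrant, each of modulus at least $(\|A\|+|s|)^{-1}$. Hence $|V_{m-1}+Y_{m-1}|\le C\hat\gamma_m\|A\|$.

We may assume $\eta=\max(g_{m-1},g_m)\le1/2$. By (3), $|e_{m-1,m}|\le C\eta\|A\|b_m$ on $S$. So the coefficients in (7) are at most $\theta b_m(1+h_m)$ in modulus, where $\theta=C\eta\|A\|$.

Suppose $\theta\le1/4$. The cubic coefficient gives $h_m\le4\theta/3\le1/3$. The quadratic coefficient then gives $b_m\le3h_m/2\le1/2$. The other two give $c_m\ge3/4$. By (6),

$$
\|A\|^{-1}\le2h_m^2\le4\theta^2.
$$

In all cases $\theta\ge\frac14\|A\|^{-1/2}$. ∎

## 4 Absorbing conditions of higher order

A termination $\hat Y\in\mathcal B$ has *order at most $r$* if it is not identically real on the cut and

$$
\hat Y=k\,N(k)/D(k),
$$

with real polynomials $N,D$ of degree at most $r$. The Kreĭn–Nudelman termination has order at most one, as does a pure damper with an added end mass.

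**Proposition 5.** *Fix $r\ge0$.*

*(a) For every admissible $\mu$ and all terminations of order at most $r$,*

$$
\sum_m\varepsilon_m^{1/(2r+2)}=\infty.
$$

*If $S$ is infinite, the same holds for $g_m$.*

*(b) For $d\mu=dx/\big(2\sqrt x\cosh(\pi\sqrt x/2)\big)$, there are terminations of order at most $r$ with $\varepsilon_m+g_m=O(m^{-r-1})$.*

We use Kreĭn's indeterminacy theorem [11]. If $0\le w\le1$ has finite moments on $(0,\infty)$ and

$$
\int_0^\infty\frac{\log w(\omega^2)}{1+\omega^2}\,d\omega>-\infty,
$$

then $w\,dx$ is indeterminate. So is every measure with finite moments that dominates $w\,dx$. The same integral underlies the Szegő theory of strings of Bessonov and Denisov [17]. It is finite for each $\hat\rho_m$, and we show that fast convergence would keep it finite in the limit.

*Proof of (a).* Suppose $\sum\xi_m^{1/(2r+2)}<\infty$, and let $\delta_m=\xi_{m-1}+\xi_m$. On the cut put

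$$
\Delta_m=\operatorname{dist}(\hat Y_{m-1},Z_{m-1,m}),\qquad R_m=\sinh^2(\Delta_m/2).
$$

Since $\Phi_{m-1}$ preserves hyperbolic distance,

$$
|\log(\hat\rho_m/\hat\rho_{m-1})|\le\Delta_m. \tag{10}
$$

*Step 1: $R_m$ has bounded degree.* Write $\hat Y_{m-1}=kN_0/D_0$ and $\hat Y_m=kN/D$. Then $Z_{m-1,m}=kN_1/D_1$, with $D_1=D+\gamma_mkN$ and $N_1=N+\hat\gamma_mkD_1$. Thus

$$
R_m=\frac{|N_0D_1-N_1D_0|^2}{4\operatorname{Re}(N_0\bar D_0)\operatorname{Re}(N_1\bar D_1)}
$$

is a ratio of polynomials in $\omega$ of degree at most $n=4r+4$.

*Step 2: for large $m$, $R_m\le C\delta_m^2$ on a set of measure at least $c$ in a fixed bounded interval.* For $\xi=\varepsilon$ this is Lemma 2.

For $\xi=g$, subtract $Y_{m-1}(1)$ from $\hat Y_{m-1}$ and from $Z_{m-1,m}$, and divide by $\lambda_{m-1}$. Write the results as $P_0/Q_0$ and $P_1/Q_1$, with real polynomials in $k$ of degree at most $r+3$ and coefficient norms $\|Q_i\|=1$. By (3) and Lemma 1, both are within $C\delta_m$ of $y_{m-1}$ on $S$. Since $S$ is infinite, the maximum over $s\in S$ is a norm on polynomials in $k$ of bounded degree. Therefore

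$$
\|P_i\|\le C,\qquad\|P_0Q_1-P_1Q_0\|\le C\delta_m.
$$

The polynomials $G_i(\omega)=\operatorname{Im}(P_i\bar Q_i)$ have norms bounded away from zero. Otherwise we could pass to a subsequence with $P_i\to P$, $Q_i\to Q$, $y_{m-1}\to y$ and $\operatorname{Im}(P\bar Q)=0$ on the cut. The identity theorem would give $y=P/Q$, contradicting Lemma 1.

It follows that $|G_0G_1|\ge c$ on half of the interval $1\le\omega\le2$. Since $R_m=|P_0Q_1-P_1Q_0|^2/(4G_0G_1)$, Step 2 is proved.

*Step 3: a bound on the whole cut.* We use the Remez inequality on the unit circle [18]. For a nonzero polynomial $p$ of degree at most $n$, the set where $|p|\le t\max|p|$ has measure at most $Ct^{1/n}$.

Substitute $\omega=\tan\theta$. Then $R_m=|p_1|/|p_2|$, where $p_1,p_2$ are polynomials of degree at most $n$ in $e^{2i\theta}$ and $\max|p_2|=1$. Step 2 and the Remez inequality give $\max|p_1|\le C\delta_m^2$. A second application, to $p_2$, gives

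$$
|\{\theta:R_m>t^2\}|\le C(\delta_m/t)^{2/n}.
$$

Since $0<2/n<1$,

$$
\int_0^\infty\frac{\Delta_m\,d\omega}{1+\omega^2}
\le C\int_0^\infty\Big(\frac{\delta_m}t\Big)^{2/n}\frac{dt}{\sqrt{1+t^2}}
\le C\delta_m^{2/n}.
$$

*Step 4: the contradiction.* The right side is summable. Each $\hat\rho_m(\omega^2)$ is a nonzero rational function of $\omega$, so its logarithm lies in $L^1(d\omega/(1+\omega^2))$. By (10), these logarithms converge in that space and almost everywhere, say to $\log\rho_*(\omega^2)$.

Fatou's lemma and the weak convergence $\hat\mu_m\to\mu$ give $\rho_*\,dx\le\mu$. Kreĭn's theorem, applied to $\min(\rho_*,1)$, now contradicts determinacy. ∎

**Remark (block size $p>1$).** The argument also applies to the block Kreĭn–Nudelman method without deflation. Assume that $\det\rho>0$ on a set of positive measure and that the entry $\mu_{11}$ is determinate. Let $\varepsilon_m$ be the largest entrywise total variation error. Then $\sum\varepsilon_m^{1/(3p)}=\infty$.

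To see this, define for complex symmetric matrices with definite imaginary parts of the same sign

$$
1+R(Z,Z')=\frac{|\det(Z-\overline{Z'})|^2}{\det(4\operatorname{Im}Z\,\operatorname{Im}Z')}.
$$

This quantity is invariant under inversion, real congruence and real symmetric translation. Hence $R_m=R(\hat{\mathcal F}_{m-1},\hat{\mathcal F}_m)$ equals $R(\hat Y_{m-1},Z_{m-1,m})$, which is rational in $\omega$ of degree at most $6p$.

The inequality $|\det(X+iP)|\ge\det P$, for real symmetric $X$ and $P>0$, gives $1+R_m\ge\prod_i\cosh^2(\frac12\log t_i)$. Here the $t_i$ are the eigenvalues of $\hat\rho_{m-1}^{-1}\hat\rho_m$. So (10) holds for the $(1,1)$ entries, with $\Delta_m=2\operatorname{arsinh}\sqrt{R_m}$. Since $R$ is smooth, nonnegative and zero on the diagonal, the proof of Lemma 2 gives Step 2. Steps 3 and 4 then apply with $n=6p$.

## 5 Examples

Two of the examples rely on the following summation of one-step mismatches.

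**Lemma 4.** *Let $\mu$ be determinate, and let each $\hat Y_m/k$ be a real rational function that is finite and has positive real part for $\operatorname{Re}k\ge0$. Suppose that $\sum t_m<\infty$ and that, for some $q\ge0$ and all large $m$,*

$$
\min(\Delta_m,1)\le t_m(1+\omega)^q\ \text{ on the cut},\qquad
|Z_{m-1,m}/\hat Y_{m-1}-1|\le t_m\ \text{ on }S.
$$

*Then $\mu$ is absolutely continuous and $\varepsilon_m+g_m=O\big(\sum_{j>m}t_j\big)$.*

*Proof.* The Schwarz lemma gives $|\arg(\hat Y_m/k)|\le|\arg k|$, so $\hat Y_m\in\mathcal B$. The function $\hat{\mathcal F}_m$ is rational in $k$, finite on the cut, and $O(1/k)$ at zero. Hence $\hat\mu_m$ is absolutely continuous. By (10),

$$
|\hat\rho_m-\hat\rho_{m-1}|\le t_m(1+\omega)^q(\hat\rho_m+\hat\rho_{m-1}).
$$

Moment matching bounds the integral of the right side by $Ct_m$. Thus $\hat\mu_m$ converges in total variation at the stated rate, and its limit is $\mu$.

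On $S$ we have $|Z+V_{j-1}|\ge|Z|$ for $Z\in\mathcal B$, because both terms lie in one quadrant. By (2), for large $j$,

$$
|\hat{\mathcal F}_j-\hat{\mathcal F}_{j-1}|\le2t_j|\hat{\mathcal F}_{j-1}-\mathcal F_{j-1}|.
$$

At a fixed $s\in S$, the finite number $G=\sup_{j\ge m}|\mathcal F-\hat{\mathcal F}_j|$ therefore satisfies

$$
G\le2\,(G+|\mathcal F-\mathcal F_m|)\sum_{j>m}t_j.
$$

This gives the bound on $g_m$. ∎

The measures in Sections 5.1 and 5.3 are absolutely continuous. By the Fourier transform, each is the spectral measure of the negative Laplacian on Euclidean space with a smooth radial source.

### 5.1 Graded strings attaining every permitted rate

*Proof of Proposition 1(b).* Take $\gamma_j=\hat\gamma_j=h_j$, with $h_1=1$, and $\hat Y_j=k$. Direct calculation gives

$$
\frac{M_j(k)}k-1=\frac{h_j^2k^2}{1+h_jk},\qquad \sinh\frac{\Delta_j}2=\frac{h_j^2\omega^2}2.
$$

If $\sum h_j=\infty$, the string has a determinate spectral measure. By Lemma 4, it then suffices to arrange $\sum_{j>m}h_j^2\le\eta_m$ for $m\ge2$.

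Let $\sigma_l=\min(2^{-l},\eta_{2^{l+1}})$. By (5) and Cauchy condensation, $\sum_l(2^l\sigma_l)^{1/2}=\infty$. Choose $\vartheta_l\le1$ strictly decreasing to zero, so slowly that $u_l=\vartheta_l\sigma_l$ still satisfies $\sum_l(2^lu_l)^{1/2}=\infty$. Set

$$
h_j^2=2^{-l}(u_l-u_{l+1}),\qquad 2^l\le j<2^{l+1},\quad l\ge1.
$$

Then $h_j>0$ and $h_j=o(1/j)$. For $2^l\le m<2^{l+1}$ we have $\sum_{j>m}h_j^2\le u_l\le\eta_m$. Moreover,

$$
\infty=\sum_l2^{l/2}u_l^{1/2}\le\sum_l2^{l/2}\sum_{i\ge l}(u_i-u_{i+1})^{1/2}\le C\sum_jh_j.
$$

It remains to identify the density. The polynomials $J_m(k)=d_m(V_m+k)/k$ satisfy $J_0=1$ and

$$
J_m(k)=(1+h_mk)J_{m-1}(k)+\tfrac12h_m^2k^2\big(J_{m-1}(k)+J_{m-1}(-k)\big).
$$

By (2), $\hat\rho_m=1/(\pi\sqrt x\,W_m)$, where $W_m(-k^2)=J_m(k)J_m(-k)$.

On every disc, $|J_m|\le\exp(C\sum_{j\le m}h_j)=m^{o(1)}$. The terms linear in $h_m$ cancel in $W_m-W_{m-1}$, so this difference is $O(m^{-2+o(1)})$. Hence $W_m$ converges to an entire function $W$. Finally, (10) gives $|\log W_m(x)|\le x\sum_jh_j^2$ for $x\ge0$, so $W$ is positive there. ∎

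### 5.2 The uniform grid

Take $\hat\gamma_j=1$ and $\gamma_j=h^2$. This is the second-difference operator on a half-line, with $\|A\|=4/h^2$ and $\rho>0$ on $(0,4/h^2)$. All tails equal the fixed point of $M_j$:

$$
Y_j=\frac kh\Big(\frac{hk}2+\sqrt{1+h^2k^2/4}\Big).
$$

With $\phi_m=1/h$ and $\varphi_m=0$, formula (2) gives

$$
g_m\le\max_S|hY_m/k-1|=O(h)=O(\|A\|^{-1/2}).
$$

The set $E$ can be kept fixed as $h\to0$. So the order of the bound for $g_m$ in Proposition 2 is sharp.

### 5.3 A passive termination of any order

*Proof of Proposition 5(b).* Stieltjes's continued fraction for the Laplace transform of $1/\cosh t$ [19] gives, for this measure,

$$
\mathcal F=\frac1{kX_0},\qquad X_n=k+\frac{(n+1)^2}{X_{n+1}}.
$$

Thus $Y_m=\hat\gamma_{m+1}kX_{2m}$, with $\hat\gamma_{m+1}=\prod_{j\le m}(1-\frac1{2j})^2\sim1/(\pi m)$. In particular, $\mu$ is determinate.

Expanding such tails in powers of $1/n$ is standard [7]. We need an expansion that is also passive. In the variables $u=1/n$ and $v=k/n$, the substitution $X_n=n\,z(u,v)$ turns the recursion into $z=\mathcal Tz$, where

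$$
(\mathcal Tz)(u,v)=v+\frac{1+u}{z\big(\frac u{1+u},\frac v{1+u}\big)}.
$$

Consider power series with constant term one. Adding a homogeneous term $e$ of positive degree to $z$ changes $\mathcal Tz$ by $-e$ plus terms of higher degree. Hence there is a unique formal solution $z$. Moreover, if $\hat z$ agrees with $z$ through degree $r$, then $\mathcal T^2\hat z-\hat z$ vanishes through degree $r+1$.

Substitute $v=w/(1-\Lambda w)$ in $z$, truncate at total degree $r$ in $(u,w)$, and substitute back $w=v/(1+\Lambda v)$. The result $\hat z$ is rational in $v$, has degree at most $r$, and agrees with $z$ through total degree $r$.

For $\operatorname{Re}v\ge0$ we have $|w|\le1/\Lambda$, while the coefficient of $u^0w^j$ is $O(\Lambda^{j-1})$ for $j\ge1$. Therefore

$$
|\hat z-1|\le C/\Lambda+C(\Lambda)u\le\tfrac12
$$

for a fixed large $\Lambda$ and all small $u>0$. For large $m$ we take

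$$
\hat Y_m=2m\,\hat\gamma_{m+1}\,k\;\hat z\Big(\frac1{2m},\frac k{2m}\Big).
$$

The ratio $Z_{m-1,m}/\hat Y_{m-1}$ equals $\mathcal T^2\hat z/\hat z$ at $(u,v)=(1,k)/(2m-2)$. This function is analytic near the origin, so

$$
|Z_{m-1,m}/\hat Y_{m-1}-1|\le C\big((1+|k|)/m\big)^{r+2}\qquad(|k|\le cm).
$$

On the cut, $\operatorname{Im}\hat Y_{m-1}\ge|\hat Y_{m-1}|/3$. After decreasing $c$, the same bound therefore holds for $\Delta_m$ when $\omega\le cm$. For $\omega>cm$ it holds trivially for $\min(\Delta_m,1)$. Lemma 4 applies with $t_m=Cm^{-r-2}$ and $q=r+2$. ∎

## 6 Conclusion

For admissible scalar spectral measures and fixed shifts, condition (5) describes exactly the monotone rates that the Kreĭn–Nudelman extension can attain. The obstruction is the cubic term in (7), which has the same sign at every step. Neither analyticity of the density nor better parameter optimization removes it.

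Passive rational conditions of higher order improve the exponent, but no fixed order gives exponential decay. For $r\ge1$ we have located the best exponent only between $r+1$ and $2r+2$, and its exact value remains open.

The bounds do not cover terminations with a second branch point, such as the square-root terminator [5] proposed for further study in [4]. That terminator reproduces the tail in Section 5.2 exactly. Within passive terminations, exponential acceleration on a band of shifts requires either such a nonrational function of $\sqrt s$ or an unbounded order.

## Appendix A. Reflectionless limits of the tails

The principle behind the next lemma is due to [12, 13]. We include a proof because our coefficients may be unbounded and our normalization varies with $m$.

**Lemma 5.** *Let $\mu$ be admissible, $\tau_m\in\mathbb R$ and $\ell_m>0$. Suppose that along a subsequence*

$$
(Y_m-\tau_m)/\ell_m\to y,\qquad (V_m+\tau_m)/\ell_m\to v\qquad\text{in }\mathbb H,
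$$

*where the limit $\infty$ is allowed. Then $v=-\bar y$ on the cut, for almost every $x$ with $\rho(x)>0$. On bounded subsets of $\{\rho>0\}$, the boundary values of the first sequence converge to those of $y$ in measure, in the spherical metric.*

*Proof.* Put $\mathbf M_m=M_1\circ\dots\circ M_m$ and $\mathbf N_m(z)=-\mathbf M_m^{-1}(-z)$. The map $\mathbf N_m$ runs the recursion for $V_m$ from the initial value $z$, so $V_m=\mathbf N_m(0)$.

Fix $s\in\mathbb H$. By determinacy, the discs $\mathbf M_m(\overline{\mathbb H})$ shrink to $Y_0(s)\in\mathbb H$. The map $-\mathbf M_m^{-1}$ carries the annulus $\mathbb H\setminus\mathbf M_m(\overline{\mathbb H})$ conformally onto $\mathbb H\setminus\mathbf N_m(\overline{\mathbb H})$. The two removed discs therefore have the same hyperbolic radius, which tends to zero. Consequently, for any $\zeta\in\mathbb H$, replacing $V_m$ by $V_m^\zeta=\mathbf N_m(-\bar\zeta)$ does not change the limit $v$.

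Let $\chi(z)=(z-i)/(z+i)$, and define

$$
f_m=\chi\Big(\frac{Y_m-\tau_m}{\ell_m}\Big),\qquad w_m=\chi\Big(\frac{V_m^\zeta+\tau_m}{\ell_m}\Big).
$$

These analytic functions are bounded by one and converge in $\mathbb H$ to $f=\chi(y)$ and $w=\chi(v)$. Bounded pointwise convergence in $\mathbb H$ implies weak-* convergence of the boundary values, because Poisson kernels span a dense subspace of $L^1(\mathbb R)$.

Let $E'$ be a bounded set on which $\operatorname{dist}(Y_0,\zeta)\le\delta$. On the cut $\mathbf M_m$ is real, so

$$
Y_m=\mathbf M_m^{-1}(Y_0),\qquad -\overline{V_m^\zeta}=\mathbf M_m^{-1}(\zeta)
$$

are within hyperbolic distance $\delta$ on $E'$. Since $\chi(-\bar z)=\overline{\chi(z)}$, we obtain $|f_m-\bar w_m|\le\delta$ there. In the limit, $|f-\bar w|\le\delta$ almost everywhere on $E'$. Hence

$$
\int_{E'}|f_m-f|^2\le\Big|\int_{E'}(f_m-f)(w_m-w)\Big|+4\delta|E'|.
$$

The integral on the right tends to zero, because its integrand is bounded and analytic and tends to zero in $\mathbb H$.

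Up to a null set, every bounded subset of $\{\rho>0\}$ is a countable disjoint union of such sets $E'$. Letting $\delta\to0$ proves both assertions. ∎

*Proof of Lemma 1.* Let $\mathcal R$ be the set of pairs $(y,v)\in\mathcal Y\times(\mathcal B\cup\{\infty\})$ with $\chi(y)=\overline{\chi(v)}$ almost everywhere on $E$. This condition is preserved by weak-* limits, so $\mathcal R$ is compact. It depends only on $E$.

The boundary values of $y$ are finite almost everywhere, so $v\ne\infty$ throughout $\mathcal R$. Hence $\max_S|y+v|$ is bounded on $\mathcal R$. By Lemma 5, every limit point of

$$
\big(y_m,\ (V_m+Y_m(1))/\lambda_m\big)
$$

belongs to $\mathcal R$. This proves the first assertion.

If such a limit $y$ were real on $E$, then $y+v$ would vanish on a boundary set of positive measure, and therefore identically. This is impossible, since $\operatorname{Im}(y+v)>0$ in $\mathbb H$. ∎

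## Appendix B. The closed-form parameter

*Proof of Proposition 4.* Let $(y,v)$ be a limit point of $(Y_m/\phi_m,V_m/\phi_m)$. Then $v\in\mathcal B$ and $v(1)=1$. By Lemma 5, $y=-\bar v$ almost everywhere on the cut. In particular $y\ne\infty$, so $y\in\mathcal B$.

The function $y+v$ is not identically zero, so its boundary values are nonzero almost everywhere. The bounded harmonic function $\arg(y+v)$ thus equals $0$ on the positive axis and $\pi/2$ almost everywhere on the cut. Hence $y+v=2c\sqrt s$ for some $c>0$.

It follows that the Nevanlinna representations of $y$ and $v$ have no linear terms and no singular parts. Their densities are equal. So $y=c\sqrt s+a$ and $v=c\sqrt s-a$ for a real constant $a$. Nonnegativity near $s=0$ forces $a=0$, and $v(1)=1$ forces $c=1$.

Thus $Y_m/\phi_m$ and $V_m/\phi_m$ both tend to $\sqrt s$, and (2) gives $g_m\to0$. By the second assertion of Lemma 5, $\operatorname{dist}(Y_m,\hat Y_m)\to0$ locally in measure on the cut. Hence $\hat\rho_m/\rho\to1$ locally in measure. If $\mu$ is absolutely continuous, Scheffé's lemma gives $\varepsilon_m\to0$. ∎
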